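# Symmetrized Multi-Secant BFGS Can Stall on Strongly Convex Functions: A Sharp Threshold for Secant Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Multisecant quasi-Newton (QN) updates lose symmetry and definiteness on non-quadratic functions. Lee and Sun respond by symmetrizing the update, adding a multiple of the identity, and rejecting nearly parallel steps, and they state a local superlinear convergence theorem. We find the rejection threshold beyond which no such theorem holds, for the inverse BFGS update with unit steps and $q\ge2$ secants.

Let $c$ be the largest absolute cosine allowed between retained steps. For $c>1/(q-1)$, and in particular without rejection, we construct in every dimension $n\ge q$ a $C^\infty$ strongly convex function, arbitrarily close to $\frac12\|x\|^2$, on which the method converges to a non-stationary point. The starting points are specially chosen and accumulate at the minimizer. The initial Hessian is exact, every estimate is positive definite, and every step satisfies the strong Wolfe conditions. The diagonal perturbations may be any nonnegative sequence, fixed in advance, that vanishes for the first $2q$ updates. For $c<1/(q-1)$, a classical argument gives local superlinear convergence when the Hessian is Lipschitz and the perturbations have a small sum.

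## 1 Introduction

Our setting is the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x),$$

with $f$ smooth and strongly convex. Write $g_t=\nabla f(x_t)$. A QN method with unit steps iterates

$$x_{t+1}=x_t-H_tg_t,\tag{1}$$

where $H_t$ estimates the inverse Hessian from the pairs $s_j=x_{j+1}-x_j$ and $y_j=g_{j+1}-g_j$. Single-secant BFGS imposes $H_ty_{t-1}=s_{t-1}$. A *multisecant* method asks for $H_ty_j=s_j$ for the last $q$ pairs. Unless $f$ is quadratic, these equations usually have no symmetric solution.

Lee and Sun [9] identify the loss of symmetry and positive semidefiniteness (PSD) as the main obstacle. They restore both by symmetrization and a diagonal perturbation $\mu_tI$. Their Theorem 4.1 asserts local superlinear convergence under three assumptions: strong convexity and smoothness, a Lipschitz Hessian, and a small value of $\sum_t\mu_t$. It makes no assumption on the linear independence of the steps. Their implementation can also reject steps by an inexpensive test on pairwise angles.

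We ask how much these safeguards can guarantee. Symmetry and definiteness turn out not to ensure convergence, even locally, and the angle test ensures it only when it is very strict.

### 1.1 Related works

Single-secant BFGS converges locally and superlinearly [1], and it converges globally on strongly convex functions under a Wolfe line search [14]. The counterexamples of Dai [2, 3] and Mascarenhas [12] therefore use nonconvex functions. Nonconvergence of the DFP method is the subject of [11].

Nearly dependent steps are a long-recognized hazard for the nonsymmetric secant method for equations [13, 7]. The local theory of Gay and Schnabel [6] and Schnabel [15] excludes them by requiring uniformly independent steps. Gao and Goldfarb [5] filter the directions in a block BFGS method that uses Hessian actions, and Scieur et al. [16] regularize symmetric multisecant updates. We know of no earlier example in which symmetrized multisecant BFGS, started with the exact Hessian, creates the dependence itself and never recovers, while remaining positive definite and passing a pairwise angle test.

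Our last step turns a discrete trajectory into a function by disjoint bump functions and convex conjugacy. We take this device from Liu, Li and Wen [10]; Xu and Hu [17] use a related interpolation. Those papers concern the speed of convergent single-secant runs.

### 1.2 Contributions and outline

For the symmetrized inverse BFGS update with unit steps, we give

1. a counterexample to local convergence for every $q\ge2$, $n\ge q$ and rejection tolerance $c>1/(q-1)$, valid for any prescribed perturbations that vanish for the first $2q$ updates;
2. a matching local superlinear convergence theorem for $c<1/(q-1)$ and perturbations with a small sum, by the classical method;
3. a proof that, without rejection, perturbations that make every correction PSD cause breakdown or divergence on $\frac12\|x\|^2$.

Section 2 defines the method. Section 3 treats the third item, and Section 4 states and discusses the first two. Their proofs are in the appendices.

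## 2 Quasi-Newton methods

### 2.1 Multisecant BFGS

Write $\operatorname{sym}G=\frac12(G+G^\top)$ and $\operatorname{skew}G=\frac12(G-G^\top)$. For $t\ge1$, the columns of $S_t$ and $Y_t$ are the retained vectors $s_j$ and $y_j$ with $\max(0,t-q)\le j<t$. The inverse update of [9, Appendix A.3.1], indexed by the matrix it produces, is

$$H_t=P_tH_{t-1}P_t^\top+Z_t+\mu_tI,\tag{2}$$

where $H_0$ is symmetric, $\mu_t\ge0$, and

$$P_t=I-S_t(Y_t^\top S_t)^{-1}Y_t^\top,\qquad Z_t=\operatorname{sym}\big(S_t(Y_t^\top S_t)^{-1}S_t^\top\big).$$

The method *breaks down* if $Y_t^\top S_t$ is singular. Multiplying a pair $(s_j,y_j)$ by a nonzero scalar does not change the update.

We use two special cases. If $S_t$ and $Y_t$ are square and invertible, then $P_t=0$ and

$$H_t=\operatorname{sym}(S_tY_t^{-1})+\mu_tI.\tag{3}$$

If no pair has yet been dropped and no perturbation has been added, then $P_tP_{t-1}=P_t$ and $P_tZ_{t-1}=0$. With $P_0=I$ and $Z_0=0$, this gives

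$$H_t=P_tH_0P_t^\top+Z_t.\tag{4}$$

### 2.2 Rejecting vectors

The candidate pairs are scanned from newest to oldest. The pair $(s_j,y_j)$ is retained if

$$|s_i^\top s_j|\le c\,\|s_i\|\,\|s_j\|\tag{5}$$

for every $s_i$ already retained. The newest pair is always kept, and $c\ge1$ means no rejection. This is the inner product rule of [9, Section 3.2.3]. The inequality is printed there in the opposite direction; we use the direction that serves its stated purpose of removing nearly parallel steps.

## 3 Multisecant methods with positive semidefinite perturbation

Algorithm 1 of [9] chooses $\mu_t$ so that the correction $H_t-H_{t-1}$ is PSD. Lee and Sun observe that this choice can be too large, and they add a correction that reduces it. Without such a reduction, the choice is untenable even on the simplest objective.

**Theorem 3.1.** *Let $f(x)=\frac12\|x\|^2$, $q\ge2$ and $H_0\succ0$, and use no rejection. Suppose that $H_t\succeq H_{t-1}$ for all $t$ and that the method never breaks down. Then $\mu_t\ge\mu_1>0$, and*

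$$\mu_{t+2}\ge\mu_t+\mu_{t-1}\quad\text{for all large }t.$$

*Thus $\mu_t$ grows at least geometrically, and $\|x_t\|\to\infty$.*

*Proof.* Let $K_t=\operatorname{range}S_t$ and $E_t=H_t-I$. Here $P_t$ is the orthogonal projector onto $K_t^\perp$, and

$$E_t=P_tE_{t-1}P_t+\mu_tI,\qquad x_{t+1}=-E_tx_t.$$

No $x_t$ is zero or an eigenvector of $H_t$. Otherwise $x_{t+1}$, and then $s_{t+1}$, would be a multiple of $s_t$, causing breakdown.

If $\mu_1=0$, the PSD matrix $H_1-H_0$ has zero quadratic form on $s_0^\perp$, so it annihilates $s_0^\perp$. This space is then invariant under $H_0$, which makes $x_0$ an eigenvector. Hence $\mu_1>0$. Testing $H_{t+1}\succeq H_t$ on $s_{t-1}\in K_t\cap K_{t+1}$ gives $\mu_{t+1}\ge\mu_t$.

Since $\lambda_{\min}(E_t)\ge\min\{0,\lambda_{\min}(E_{t-1})\}+\mu_t$, we have $E_t\succeq\mu_tI$ for all large $t$. The vector $v=(E_t-\mu_tI)x_t$ is a nonzero element of $K_t^\perp$. It also lies in $\operatorname{span}(s_t,x_{t+1})$, so $w=H_{t+1}v$ lies in $\operatorname{span}(s_t,s_{t+1})\subseteq K_{t+2}$.

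Let $R_t$ be the Rayleigh quotient of $H_t$. Applying a positive definite matrix to a vector does not decrease its Rayleigh quotient. So for large $t$,

$$1+\mu_t+\mu_{t-1}\le R_t(v)\le R_{t+1}(v)\le R_{t+1}(w)\le R_{t+2}(w)=1+\mu_{t+2}.$$

Finally, $\|x_{t+1}\|\ge\mu_t\|x_t\|$ for large $t$. ∎

From now on, as in the convergence theorem of [9], we treat $(\mu_t)$ as a given sequence.

## 4 Superlinear convergence and its failure

**Assumptions.** Fix $q\ge2$ and constants $0<c_1<\frac12$ and $c_1<c_2<1$. The strong Wolfe conditions are

$$f(x_{t+1})\le f(x_t)+c_1g_t^\top s_t,\qquad |g_{t+1}^\top s_t|\le c_2|g_t^\top s_t|.$$

The norm $\|\cdot\|_{C^N}$ is the supremum over $\mathbb R^n$ of all derivatives of order at most $N$.

**Theorem 4.1 (stalling).** *Let $n\ge q$, $c>1/(q-1)$, $N\ge3$ and $\delta>0$. Let $(\mu_t)$ be any nonnegative sequence with $\mu_1=\dots=\mu_{2q}=0$. There is a strongly convex $f\in C^\infty(\mathbb R^n)$ with minimizer $0$ and*

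$$\big\|f-\tfrac12\|\cdot\|^2\big\|_{C^N}\le\delta,$$

*and there are starting points $x_0$ arbitrarily close to $0$, such that the method (1), (2), (5) with $H_0=\nabla^2f(x_0)^{-1}$ behaves as follows.*

1. *It never breaks down and never rejects a pair.*
2. *Every $H_t$ is positive definite.*
3. *Every step satisfies the strong Wolfe conditions.*
4. *The iterates converge to a point $x_\infty$ with $\nabla f(x_\infty)\ne0$.*

**Theorem 4.2 (superlinear convergence).** *Let $0\le c<1/(q-1)$. Suppose that $\nabla f(x^*)=0$, that $\nabla^2f(x^*)\succ0$, and that $\nabla^2f$ is Lipschitz near $x^*$. If $\|x_0-x^*\|$, $\|H_0-\nabla^2f(x^*)^{-1}\|$ and $\sum_t\mu_t$ are small enough, then the method either reaches $x^*$ or converges to it Q-superlinearly, with positive definite estimates.*

Appendix A proves Theorem 4.1. Appendix B proves Theorem 4.2 by the bounded deterioration argument of [1, 4, 15]; we include it to show that the threshold is exact. For $q=5$, the value used in the experiments of [9], the threshold corresponds to an angle of about $75.5^\circ$ between every two retained steps.

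**The mechanism.** Take $n=q$ and suppose that the iterates approach an affine hyperplane that misses the minimizer. The secants then carry almost no information about the normal direction. Arbitrarily small changes in the gradients can therefore set the normal column of $S_tY_t^{-1}$. We choose that column so that the symmetrized and perturbed matrix is positive definite and the next step again runs along the hyperplane. The step directions cycle, up to sign, through the vertices of a regular simplex. These $q$ vectors are dependent, although their pairwise cosines are only $-1/(q-1)$.

The main work is to reach this regime from an accurate initial Hessian. We prescribe the gradients and solve for the secant matrices backward in time. The first $q$ steps then impose $q(q-1)/2$ compatibility conditions, which we solve by Brouwer's theorem.

**Consequences.** With $\mu_t\equiv0$, the example satisfies the three assumptions of [9, Theorem 4.1], and all its iterates lie as close to the minimizer as desired. For the update (2), that theorem therefore needs a further hypothesis. The gap is in [9, Lemma A.2], which controls an oblique projector $U(V^\top U)^{-1}V^\top$ by $\|U-V\|_F/\|U\|_F$. No such control holds when the columns are nearly dependent.

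In the same example, PSD projection never acts, nor does any other repair that leaves positive definite matrices unchanged. A Wolfe line search that tries the unit step first always accepts it. So Powell's global convergence theorem [14] does not extend to the update (2) with two secants and no rejection, even along runs whose estimates are all positive definite.

## 5 Conclusion

For the symmetrized inverse BFGS update, pairwise rejection guarantees local superlinear convergence when $c<1/(q-1)$ and does not guarantee convergence when $c>1/(q-1)$. For two secants, any $c<1$ suffices. For many secants, the retained steps must be almost orthogonal, which favors testing each step against the span of the others.

We leave open the case $c=1/(q-1)$ for $q\ge3$. Our functions are not analytic, and the stall occurs very close to the minimizer. We make no claim about typical starting points, the direct update, or the adaptive $\mu$-correction of [9].

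## Appendix A. Proofs for Theorem 4.1

It suffices to treat $n=q$. For larger $n$, add $\frac12\|x'\|^2$ in the extra variables and start at $x'=0$. The estimates are then block diagonal, with a positive definite extra block, and $x'$ stays zero.

### A.1 Linear algebra facts

**Lemma A.1 (backward step).** *Let $g_{t-q+1},\dots,g_t\in\mathbb R^q$ be linearly independent, let $g_{t+1}$ be arbitrary, and put $y_j=g_{j+1}-g_j$. For each $q\times q$ matrix $G$ there is a unique matrix $G'=T_t(G)$ with*

$$G'y_j=Gy_j\quad(t-q<j<t),\qquad(\operatorname{sym}G'+\mu_tI)g_t=-Gy_t.$$

*Let $\ell_t$ be orthogonal to these $q-1$ vectors $y_j$, with $\ell_t^\top g_t=1$. Then*

$$T_t(G)=G+\big(2w-(w^\top g_t)\ell_t\big)\ell_t^\top,\qquad w=(\operatorname{skew}G-\mu_tI)g_t-Gg_{t+1}.\tag{6}$$

*In particular, $T_t(G)$ is continuous in $G$ and in the vectors $g_j$.*

*Proof.* The first condition says that $G'=G+z\ell_t^\top$. The second becomes $z+(z^\top g_t)\ell_t=2w$. Its inner product with $g_t$ gives $z^\top g_t=w^\top g_t$, so the unique solution is $z=2w-(w^\top g_t)\ell_t$. ∎

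Let $e_0,\dots,e_{q-1}$ be the standard basis and $e=q^{-1/2}\sum_ie_i$. Let $u_i$ be the normalized projection of $e_i$ onto $e^\perp$. For $i\ne j$,

$$u_i^\top u_j=-\frac1{q-1},\qquad u_i^\top e_j=-\frac1{\sqrt{q(q-1)}}.$$

Define

$$\theta_t=e_{t\bmod q}\quad(0\le t\le q),\qquad\theta_t=\sigma(-1)^tu_{t\bmod q}\quad(t>q),$$

with the sign $\sigma$ chosen so that $\beta:=\theta_{q+1}^\top e_{q-1}>0$.

**Lemma A.2 (directions).**

1. *$|\theta_i^\top\theta_j|\le1/(q-1)$ whenever $0<|i-j|<q$.*
2. *For $t>q$, we have $\theta_t^\top\theta_{t+1}=1/(q-1)$, and $\theta_t,\dots,\theta_{t+q-2}$ is a basis of $e^\perp$.*
3. *For $t\le q$, the vectors $\theta_t,\dots,\theta_{t+q-1}$ form a basis of $\mathbb R^q$.*

*Proof.* Any $q$ consecutive indices have distinct residues, and up to scaling the only linear relation among the $u_i$ is $\sum_iu_i=0$. This gives parts 1 and 2.

For part 3, remove the signs, so that the $i$th vector is $e_i$ or $u_i$, and at least one is of the first kind. Projection onto $e^\perp$ shows that the coefficients of a nontrivial relation would all be positive or all negative. The inner product with $e$ then gives a contradiction. ∎

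### A.2 Setup

Let $\varepsilon>0$ be small. Define scales by $\rho_0=1$ and $\rho_{t+1}=r_t\rho_t$, where

$$r_t=\varepsilon\quad(t\le q-2),\qquad r_{q-1}=2\beta\varepsilon^2,\qquad r_q=\varepsilon^2,$$

$$\tfrac12\exp(-1/\rho_t)\le r_t\le\exp(-1/\rho_t)\quad(t>q).$$

For each $t>2q$, one value of $r_t$ will be excluded in Section A.3. Put

$$a_t=\rho_t\theta_t,\qquad h=\sqrt{a_{2q}^\top a_{2q+1}}=\sqrt{\rho_{2q}\rho_{2q+1}/(q-1)}.$$

Then $\rho_{2q+1}=o(h)$ and $h=o(\rho_{2q})$ as $\varepsilon\to0$.

For $p=(p_{ik})$, indexed by $0\le i\le k-2$ and $k\le q$, let

$$\theta_k(p)=\theta_k+\sum_{i=0}^{k-2}p_{ik}e_i\quad(k\le q),\qquad\theta_k(p)=\theta_k\quad(k>q).$$

We keep $p$ in a fixed closed ball about $0$ on which Lemma A.2(3) remains true. The prescribed gradients are

$$g_t=\rho_t\theta_t(p)\quad(t\le q),\qquad g_t=a_t+(h+\eta_t)e\quad(t>q),$$

with heights $|\eta_t|\le\rho_{t+1}$ to be chosen. With $y_t=g_{t+1}-g_t$,

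$$y_t/\rho_t=-\theta_t(p)+o(1)\quad(t\ge0),\qquad g_t/\rho_t=\theta_t(p)+o(1)\quad(t\le2q).\tag{7}$$

Here and below, $O$ and $o$ refer to $\varepsilon\to0$ and are uniform in $t$ and $p$.

We will construct matrices satisfying $G_t=T_t(G_{t+1})$ for all $t\ge q$, and set $s_j=G_{j+q}y_j$. Lemma A.1 then gives, for $t\ge q$,

$$G_ty_j=s_j\quad(t-q\le j<t),\qquad s_t=-(\operatorname{sym}G_t+\mu_tI)g_t.\tag{8}$$

By (3), these are the equations of the method, provided $G_t$ and $[y_{t-q},\dots,y_{t-1}]$ are invertible.

### A.3 The stalled phase

**Lemma A.3.** *For small $\varepsilon$, there are heights $\eta_t$ and invertible matrices $G_t$, $t\ge2q$, all independent of $p$, such that*

1. *$G_t=T_t(G_{t+1})$ and $\operatorname{sym}G_t+\mu_tI\succ0$ for $t\ge2q$;*
2. *$[y_{t-q},\dots,y_{t-1}]$ is invertible for $t>2q$;*
3. *$\|s_j-y_j\|\le3\rho_{j+1}$ for $j>q$;*
4. *$\|G_{2q}-I\|=O(\sqrt{r_{2q}})$.*

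*Proof.* **Zero heights.** For $t\ge2q$, let $b_t=a_{t+1}+\mu_ta_t$. In the decomposition $e^\perp\oplus\mathbb Re$, define

$$\bar G_t=\begin{bmatrix}I&-2b_t/h\\0&a_t^\top b_t/h^2-\mu_t\end{bmatrix}.$$

The last diagonal entry equals $1$ for $t=2q$. For $t>2q$ it vanishes for at most one value of $r_t$, which we exclude. Thus $\bar G_t$ is invertible. Moreover,

$$\operatorname{sym}\bar G_t+\mu_tI=\begin{bmatrix}(1+\mu_t)I&-b_t/h\\-b_t^\top/h&a_t^\top b_t/h^2\end{bmatrix}.\tag{9}$$

The Schur complement of the first block is

$$\frac{b_t^\top(a_t-a_{t+1})}{(1+\mu_t)h^2}.$$

It is positive by Lemma A.2(2), since $r_t<1/(q-1)$. So the matrix (9) is positive definite. It maps $a_t+he$ to $a_t-a_{t+1}$.

By Lemma A.2(2), any $q$ consecutive points $a_j$ with $j>q$ are affinely independent for small $\varepsilon$. When all heights are zero, Lemma A.1 therefore applies for $t\ge2q$. Every $\bar G_t$ is the identity on $e^\perp$, so uniqueness gives $T_t(\bar G_{t+1})=\bar G_t$.

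**Nonzero heights.** We choose closed balls $\mathcal B_t$ about $\bar G_t$, of positive radius at most $\rho_{t+1}$, whose members are invertible and satisfy $\operatorname{sym}G+\mu_tI\succ0$. We do so in increasing order of $t$. Given $\mathcal B_t$, continuity provides a ball $\mathcal B_{t+1}$ and a positive bound on $|\eta_{t-q+1}|,\dots,|\eta_{t+1}|$ under which $T_t$ is defined and maps $\mathcal B_{t+1}$ into $\mathcal B_t$. We also require

$$|\eta_j|,\ |\eta_{j+1}|\le\frac{\rho_{j+1}}{1+\|\bar G_{j+q}\|}\qquad(j>q).$$

Each height is subject to finitely many positive bounds.

Now choose the heights in order, within these bounds. For $t>2q$, exactly one value of $\eta_t$ places $g_t$ in the affine hull of $g_{t-q},\dots,g_{t-1}$. Avoiding it gives part 2.

For each $m>2q$, start at $\bar G_m$ and apply $T_{m-1},\dots,T_{2q}$. The results lie in the compact balls $\mathcal B_t$. A diagonal subsequence as $m\to\infty$ gives matrices $G_t\in\mathcal B_t$ satisfying part 1.

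Part 3 follows from $\|y_j\|\le1$ and

$$s_j-y_j=(G_{j+q}-\bar G_{j+q})y_j+(\eta_{j+1}-\eta_j)(\bar G_{j+q}-I)e.$$

Part 4 follows from $\|\bar G_{2q}-I\|=2\rho_{2q+1}/h$. Only gradients with index greater than $q$ were used, so nothing depends on $p$. ∎

### A.4 The approach to the hyperplane

Define $G_t=T_t(G_{t+1})$ for $t=2q-1,\dots,q$. Let $\lambda(p)$ be the vector orthogonal to $\theta_1(p),\dots,\theta_{q-1}(p)$ with $\lambda(p)^\top\theta_q(p)=1$, and put

$$\Omega(p)=\lambda(p)\theta_{q+1}^\top-\theta_{q+1}\lambda(p)^\top.$$

**Lemma A.4.** *For small $\varepsilon$, these matrices are well defined and continuous in $p$, and*

$$\|G_t-I\|=O(r_{q+1})\quad(q<t\le2q),\qquad\|G_q-I\|=O(\varepsilon^2),$$

$$\operatorname{skew}G_q=\varepsilon^2\Omega(p)+o(\varepsilon^2).$$

*The matrices $[y_{t-q},\dots,y_{t-1}]$ are invertible for $q\le t\le2q$.*

*Proof.* The last claim follows from (7) and Lemma A.2(3). For $q\le t<2q$, the same facts show that Lemma A.1 applies and that $\rho_t\|\ell_t\|=O(1)$. Since $\mu_t=0$ in this range, (6) gives by backward induction

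$$\|G_t-I\|=O\big(r_t+\|G_{t+1}-I\|\big).$$

Our scales satisfy $\sqrt{r_{2q}}=o(r_{2q-1})$ and $r_{t+1}=o(r_t)$ for $t\ge q$. Hence $\|G_t-I\|=O(r_t)$ for $q\le t<2q$. Together with Lemma A.3(4), this gives the norm bounds.

At $t=q$, we have $\rho_q\ell_q\to\lambda(p)$ and $w/\rho_q=-\varepsilon^2\theta_{q+1}+o(\varepsilon^2)$. The remaining claim follows from

$$\operatorname{skew}G_q=\operatorname{skew}G_{q+1}+w\ell_q^\top-\ell_qw^\top.\qquad∎$$

### A.5 The first $q$ steps

For $j<q$, let $Y_j=[y_0,\dots,y_{j-1}]$ and $S_j=G_qY_j$. These define $P_j$ and $Z_j$ as in Section 2. After their columns are normalized, the $Y_j$ have uniformly independent columns and $S_j-Y_j=O(\varepsilon^2)$. Thus $Y_j^\top S_j$ is invertible, $P_j$ is within $O(\varepsilon^2)$ of the orthogonal projector onto $\ker Y_j^\top$, and

$$P_jP_j^\top+Z_j=I+O(\varepsilon^2).\tag{10}$$

**Lemma A.5 (compatibility).** *For small $\varepsilon$ there is $p=p(\varepsilon)=o(1)$ such that*

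$$Y_j^\top(s_j+Z_jg_j)=0\qquad(1\le j<q).$$

*Proof.* Put $K=\operatorname{skew}G_q$ and $M=Y_j^\top S_j$. Then

$$Y_j^\top Z_j=S_j^\top+\tfrac12(M-M^\top)M^{-\top}S_j^\top=Y_j^\top\big(G_q^\top+K(I-P_j^\top)\big).$$

Since $s_j=G_q(g_{j+1}-g_j)$, the required equations say that

$$\Xi^\varepsilon_{i,j+1}(p):=-\frac{y_i^\top\big(G_qg_{j+1}-K(I+P_j^\top)g_j\big)}{\rho_i\rho_{j+1}}=0\qquad(0\le i<j<q).$$

There is one equation for each coordinate of $p$.

By (7) and Lemma A.4, the continuous maps $\Xi^\varepsilon$ converge uniformly to a smooth map $\Xi$. For $j\le q-2$ we have $K/r_j\to0$, while $K/r_{q-1}\to\Omega(p)/(2\beta)$. Therefore

$$\Xi_{ik}(p)=\theta_i(p)^\top\theta_k(p)\qquad(k<q),$$

$$\Xi_{iq}(p)=\theta_i(p)^\top\Big(\theta_q(p)-\frac1{2\beta}\Omega(p)\big(I+Q(p)\big)\theta_{q-1}(p)\Big),$$

where $Q(p)$ is the orthogonal projector onto the complement of $\theta_0(p),\dots,\theta_{q-2}(p)$.

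The first group equals $p_{ik}+O(\|p\|^2)$. To examine the second, set $p_{ik}=0$ for all $k<q$. Then

$$\lambda(p)=\frac{e_0}{1+p_{0q}},\qquad Q(p)e_{q-1}=e_{q-1},\qquad\Omega(p)e_{q-1}=\beta\lambda(p).$$

Consequently,

$$\Xi_{0q}=1+p_{0q}-\frac1{1+p_{0q}},\qquad\Xi_{iq}=p_{iq}\quad(1\le i\le q-2).$$

So $\Xi(0)=0$, and the Jacobian $J$ at $0$ is block triangular and invertible.

For any sufficiently small closed ball about $0$, the map $p\mapsto p-J^{-1}\Xi^\varepsilon(p)$ sends the ball into itself once $\varepsilon$ is small enough. Brouwer's theorem gives a zero of $\Xi^\varepsilon$ in that ball. ∎

Fix this value of $p$ from now on.

**Lemma A.6 (initial matrix).** *There is a symmetric $H_0=I+O(\varepsilon)$ for which the matrices (4) satisfy $H_j=I+O(\varepsilon)$ and $H_jg_j=-s_j$ for $0\le j<q$.*

*Proof.* Write $H_0=I+D$, and set

$$v_j=P_j^\top g_j/\rho_j,\qquad d_j=-\big(s_j+(P_jP_j^\top+Z_j)g_j\big)/\rho_j.$$

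We must solve $P_jDv_j=d_j$. By (10) and $s_j+g_j=O(\varepsilon\rho_j)$, we have $d_j=O(\varepsilon)$. By Lemma A.5, $d_j\in\ker Y_j^\top=\operatorname{range}P_j$.

Since $v_j\to e_j$, the $v_j$ form a well-conditioned basis. The vectors $v_j,\dots,v_{q-1}$ lie in $\ker S_j^\top=\operatorname{range}P_j^\top$, and they span this space by a dimension count. An element of $\operatorname{range}P_j$ that is orthogonal to $\operatorname{range}P_j^\top$ is zero. Our equations are therefore equivalent to

$$v_k^\top Dv_j=v_k^\top d_j\qquad(0\le j\le k<q).$$

These prescribe one triangle of a symmetric bilinear form in the basis $(v_j)$. They have a unique symmetric solution, and it is $O(\varepsilon)$. The bound on $H_j$ follows from (10). ∎

### A.6 Construction of the function

**The discrete run.** Define $x_t=he-\sum_{j\ge t}s_j$. By (8) and Lemmas A.3–A.6, the data $(x_t,g_t)$ satisfy (1) and (2) with all candidate pairs retained. There is no breakdown, and every $H_t$ is positive definite. Both $x_t$ and $g_t$ tend to $he\ne0$.

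By (7) and Lemmas A.3 and A.4, $s_t=-\rho_t(\theta_t+o(1))$. Lemma A.2(1) shows that (5) rejects nothing once $\varepsilon$ is small.

For $t<2q$, we have $\|g_{t+1}\|=o(\rho_t)$. For $t\ge2q$, we have $e^\top s_t=O(\rho_{t+1})$, and hence $g_{t+1}^\top s_t=O(\rho_{t+1})=o(\rho_t^2)$. Since $y_t^\top s_t=(1+o(1))\rho_t^2$, in both cases

$$g_{t+1}^\top s_t=o(\|s_t\|^2),\qquad g_t^\top s_t=-(1+o(1))\|s_t\|^2.\tag{11}$$

**Interpolation.** Let $\psi_t=x_t-g_t=-\sum_{j\ge t}(s_j-y_j)$. Lemmas A.3(3) and A.4 give

$$\|\psi_0\|=O(\varepsilon^2),\qquad\|\psi_t\|=O\big(\exp(-1/\rho_t)\big)\quad(t\ge1).$$

Take a smooth cutoff $\chi$ that equals $1$ near $0$ and is supported in the ball of radius $1/4$. Define

$$\Psi_\varepsilon(g)=\tfrac12\chi(g-g_0)\,(g-g_0)^\top D(g-g_0)+\sum_{t\ge0}\chi\Big(\frac{g-g_t}{\rho_t}\Big)\psi_t^\top(g-g_t).$$

Because $\|g_t-he\|=(1+o(1))\rho_t$, the balls of radius $\rho_t/4$ about the $g_t$ are disjoint. Because $\rho_{2q+1}=o(h)$ and $h=o(\rho_{2q})$, they lie in the annulus $h/2\le\|g\|\le2$.

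For every $m\ge1$, the series converges in $C^m$, and

$$\|\Psi_\varepsilon\|_{C^m}\le C_m\Big(\varepsilon+\sum_{t\ge1}\rho_t^{1-m}\exp(-1/\rho_t)\Big)\longrightarrow0.$$

Thus $\Psi_\varepsilon$ is smooth, with $\nabla\Psi_\varepsilon(g_t)=\psi_t$ and $\nabla^2\Psi_\varepsilon(g_0)=D$.

**Runs accumulating at the minimizer.** Multiplying all $x_t$ and $g_t$ by $R>0$ gives another run with the same matrices $H_t$. Fix a small $\delta'>0$ and set $R_1=1$. Given $R_i$, choose $\varepsilon_i\le\delta'$ so small that

$$\Phi_i(g)=R_i^2\,\Psi_{\varepsilon_i}(g/R_i)$$

has $C^{N+i}$ norm at most $2^{-i}\delta'$. Then set $R_{i+1}=R_ih_i/8$, where $h_i$ is the value of $h$ for $\varepsilon_i$. The $\Phi_i$ have disjoint supports that avoid $0$. The function

$$\varphi(g)=\tfrac12\|g\|^2+\sum_i\Phi_i(g)$$

is smooth and strongly convex, with bounded Hessian and $\nabla\varphi(0)=0$.

Let $f$ be the convex conjugate of $\varphi$. It is smooth and strongly convex, its gradient is $(\nabla\varphi)^{-1}$, and its minimizer is $0$. Conjugation does not increase uniform distances, and differentiating $\nabla\varphi\circ\nabla f=\mathrm{id}$ controls the derivatives. Hence $\|f-\frac12\|\cdot\|^2\|_{C^N}\le\delta$ when $\delta'$ is small enough.

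Along each rescaled run, $\nabla\varphi(g_t)=x_t$ and $\nabla^2\varphi(g_0)=H_0$. So $\nabla f(x_t)=g_t$ and $H_0=\nabla^2f(x_0)^{-1}$, and the run is the one that the method generates on $f$. Its starting point has norm $O(R_i)\to0$, and its gradients converge to $R_ih_ie\ne0$.

Finally, (11) gives the second Wolfe condition for small $\delta'$. The first follows from (11), from $c_1<\frac12$, and from

$$f(x_{t+1})-f(x_t)\le g_t^\top s_t+\tfrac12\big(1+O(\delta')\big)\|s_t\|^2.$$

This proves Theorem 4.1. ∎

## Appendix B. Proof of Theorem 4.2

By Gershgorin's theorem [8], the Gram matrix of the retained unit steps has smallest eigenvalue at least $1-(q-1)c>0$. Make an affine change of variables so that $x^*=0$ and $\nabla^2f(0)=I$. The normalized steps remain uniformly independent. The update keeps its form, except that $\mu_tI$ becomes $\mu_t$ times a fixed positive definite matrix.

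Let $E_t=H_t-I$, and let $\omega_t$ be the largest $\|x_j\|$ with $\max(0,t-q+1)\le j\le t+1$. Suppose that $x_t\ne0$, that $\|E_t\|\le\frac14$, and that $\omega_t$ is small. After each pair is divided by $\|s_j\|$, the Lipschitz condition gives $Y_{t+1}=S_{t+1}+O(\omega_t)$. The next update is therefore defined, and

$$x_{t+1}=-E_tx_t+O(\|x_t\|^2),\qquad E_{t+1}=Q_tE_tQ_t+O(\omega_t+\mu_{t+1}),$$

where $Q_t$ is the orthogonal projector onto $\ker S_{t+1}^\top$.

As long as the errors $\|x_t\|$ at least halve at each step, the $\omega_t$ sum to at most $(q+1)\|x_0\|$. So if $\|x_0\|$, $\|E_0\|$ and $\sum_t\mu_t$ are small, induction gives $\|E_t\|\le\frac14$ and $\|x_{t+1}\|\le\frac12\|x_t\|$ throughout. In particular, $H_t\succ0$.

Since $Q_ts_t=0$,

$$\|E_{t+1}\|_F^2\le\|E_t\|_F^2-\frac{\|E_ts_t\|^2}{\|s_t\|^2}+O(\omega_t+\mu_{t+1}).$$

Summing over an infinite run shows that $\|E_ts_t\|/\|s_t\|\to0$. Hence

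$$x_{t+1}=H_t^{-1}E_ts_t+O(\|x_t\|^2)=o(\|x_t\|).\qquad∎$$
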